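# Extrapolation without Blackwell Reducibility: The Exact Interaction Order for Concept Modulation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Extrapolation guarantees for conditional latent variable models restrict both how attributes act on concepts and how concepts generate features. For concept modulation models with additive attribute potentials, Yi et al. (2026) show that the control and the single perturbations determine the feature law of every combination. Their guarantee assumes Blackwell reducibility, under which all candidate models share one noise channel. We determine what remains when the mixing kernel is only known to be injective: for a concept with $k$ values, the order of combinations that must be observed is exactly $k+1$. For the lower bound, we construct a noiseless model and a noisy one that agree on all but one combination of $k+1$ perturbations and are nearly mutually singular on the last. For the upper bound, we prove a rigidity theorem for entrywise products of positive vectors. The standard rank argument gives only $2k-1$, which is optimal over the complex numbers. Consequently, with $m$ perturbations and $k<m\le 2^{o(k)}$, the smallest design that guarantees extrapolation grows from $m+1$ attributes to $2^{(1+o(1))k}$.

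## 1 Introduction

Extrapolation asks when feature distributions at observed attributes determine the distributions at unseen ones. In perturbation modeling, an attribute is a subset $S$ of $m$ perturbations, and only a few of the $2^m$ subsets can be measured. A guarantee then tells the experimenter which combinations are enough.

Yi et al. (2026) derive such guarantees for *concept modulation models* (CMMs), in which an attribute tilts the law of a latent concept $C$ and a mixing kernel maps $C$ to a feature $X$. Their Corollary 1 states that if the concept log-density has interactions only in a downward-closed family $\mathcal H$, then observing $\mathcal H$ determines all other attributes. In particular, additive effects require only single perturbations.

The assumption on the mixing side is *Blackwell reducibility* (Squires and Ravikumar, 2026): every candidate kernel is an embedding followed by the same injective channel. This covers deterministic decoders and known additive noise. It does not cover an unknown misclassification matrix, an unknown topic-word matrix, or a freely learned stochastic decoder. A natural strengthening would ask only that each kernel be injective, so that no candidate loses information about its own concept law.

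In this paper, we show that this strengthening is false and find the statement that replaces it for additive potentials. Unknown kernels are already known to obstruct identification of parameters (Henry et al., 2014; Squires and Ravikumar, 2026). That does not settle extrapolation, since different parameters can make the same predictions. The closest tool is the rank argument for mixtures of product distributions (Chen and Moitra, 2019; Gordon and Schulman, 2022), which loses a factor of about two in the order here, and hence in the exponent of the design size. Appendix A gives a fuller comparison.

We make three contributions.

- **A lower bound.** With $k$ concept values, order $k$ does not suffice, even when the true model is noiseless and additive. The discrepancy in total variation can be arbitrarily close to one (Theorem 1). The construction applies to every interaction family (Corollary 1).
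- **A matching upper bound.** For additive potentials, order $k+1$ always suffices, with no genericity or separation assumption. The competing model may have any concept space (Theorems 2 and 3).
- **Consequences for design.** We characterize the downward-closed designs that extrapolate and bound the size of the smallest unrestricted design (Corollary 2). We also give a diversity condition under which triples suffice (Proposition 1), and a finite bound for higher-order interactions (Proposition 2).

## 2 The setting: Concept modulation with an unknown kernel

### 2.1 Preliminaries and notation

Attributes are subsets of $[m]$, and concept and feature spaces are standard Borel. Products and powers of vectors are entrywise. We write $\mathbf 1$ for the all-ones vector and identify a vector with its diagonal matrix when it acts as an operator. For nonzero vectors or measures, $x\parallel y$ means that they are proportional.

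### 2.2 Injective interaction models

**Definition 1.** Let $\mathcal H\subseteq 2^{[m]}$ be nonempty and downward closed. An *$\mathcal H$-model* $\mathsf M$ consists of a Markov kernel $\mathbf K$ from concepts to features and concept densities
$$p(c\mid S)=\frac1{Z(S)}\exp\Big(\sum_{T\in\mathcal H,\ T\subseteq S}h_T(c)\Big)$$
with respect to a reference measure $\nu$, where the $h_T$ are real valued. Its feature law at $S$ is $P^{\mathsf M}_S=\mathbf Kp(\cdot\mid S)$. The model is *additive* if $\mathcal H=\mathcal H_1:=\{T:|T|\le1\}$. It is *injective* if $\mu\mapsto\mathbf K\mu$ is injective on probability measures $\mu\ll\nu$.

These are the densities in Corollary 1 of Yi et al. (2026). Every kernel in a Blackwell reducible class is injective, and every injective kernel forms a Blackwell reducible class on its own. Thus we drop only the requirement that the channel be shared. Since kernels preserve total mass, injectivity extends to finite signed measures.

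**Definition 2.** Fix $k\ge2$ and a feature space with at least $k$ points. Let $\mathcal M(k,\mathcal H)$ be the class of injective $\mathcal H$-models on $[k]$ with counting measure. A design $\mathcal A_o\subseteq2^{[m]}$ *extrapolates* for this class if any two of its models whose feature laws agree on $\mathcal A_o$ agree on all attributes.

**Example 1 (Running example).** Let $m=3$ and let $C$ and $X$ be binary. In $\mathsf M$, the odds of $C=1$ are $2^{|S|-1}$ and $X=C$. In $\mathsf M'$, the odds are $5^{|S|-1}$ and $X$ is $C$ flipped with probability $1/4$. The probabilities of $X=1$ are:

| Size of $S$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\mathsf M$ | 1/3 | 1/2 | 2/3 | 4/5 |
| $\mathsf M'$ | 1/3 | 1/2 | 2/3 | 19/26 |

Both models are additive and injective, yet singles and pairs do not determine the triple.

## 3 Lower bound: Order $k$ does not suffice

The running example extends to every $k$, and its discrepancy can be made nearly maximal.

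**Theorem 1 (Late disagreement).** *For every $k\ge2$ and $\varepsilon>0$, there are positive vectors $\pi,u,\pi',v\in\mathbb R^k$ and an invertible column-stochastic matrix $\mathbf K'$ such that the probability vectors $p_s\parallel\pi u^s$ and $p'_s\parallel\pi'v^s$ satisfy*
$$\mathbf K'p'_s=p_s\quad(s=0,\dots,k),\qquad \mathrm{TV}(\mathbf K'p'_{k+1},\,p_{k+1})>1-\varepsilon .$$

*Proof sketch.* It is classical that any two lists of $k+1$ points in general position in $(k-1)$-dimensional projective space are projectively equivalent. We compute this equivalence for two geometric progressions. When the entries of $v$ are widely separated, it is a positive matrix, and so it normalizes to a Markov kernel. In the same limit, the second progression stops moving after step $k$, while the first can still jump. The details are in Appendix C.1. ∎

**Corollary 1 (Limit of interaction-basis extrapolation).** *Let $I$ be a union of at most $k+1$ members of $\mathcal H$, let $\sigma\subseteq I$, and let $\varepsilon>0$. There are two models in $\mathcal M(k,\mathcal H)$, one of them noiseless, that agree whenever $S\cap I\ne\sigma$ and are at total variation distance greater than $1-\varepsilon$ whenever $S\cap I=\sigma$.*

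*Proof.* Write $I=T_1\cup\dots\cup T_{k+1}$ with $T_j\in\mathcal H$, allowing repetitions. Identify $[k]$ with $k$ feature values, and substitute
$$s(S)=\sum_{j=1}^{k+1}\mathbb 1\{S\cap T_j=\sigma\cap T_j\}$$
into Theorem 1. The $j$th summand is a linear combination of the functions $\mathbb 1\{T\subseteq S\}$ with $T\subseteq T_j$, so both models are $\mathcal H$-models. Finally, $s(S)=k+1$ exactly when $S\cap I=\sigma$. ∎

If all interactions of order $d$ are allowed, one must therefore observe attributes of size at least $\min\{m,d(k+1)\}$. For additive models with $k\ge m-1$, no proper subset of the $2^m$ attributes extrapolates.

## 4 Upper bound: Order $k+1$ suffices

Without Blackwell reducibility, feature agreement need not produce a transition of the concept space. It produces only a linear map between spans of concept laws, with an unknown normalizing constant at each attribute. One order beyond Theorem 1 is enough to control these constants.

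**Theorem 2 (Extrapolation with an unknown kernel).** *Let $\mathsf M\in\mathcal M(k,\mathcal H_1)$, and let $\mathsf M'$ be an additive injective model with any concept space. In a subcube of $2^{[m]}$ of dimension at least $k+2$, the two models cannot disagree at exactly one attribute. In particular, if $P_S^{\mathsf M}=P_S^{\mathsf M'}$ for all $|S|\le k+1$, then they agree for all $S$.*

*Proof sketch.* Center the subcube at its only disagreement. Applying one perturbation according to $\mathsf M'$ and undoing it according to $\mathsf M$ defines a linear operator. On a facet of the subcube, every concept law but one is an eigenvector of this operator, which contradicts the next theorem. See Appendix C.2. ∎

**Theorem 3 (Rigidity of positive cubes).** *Let $u_1,\dots,u_n$ be positive vectors, put $u_S=\prod_{i\in S}u_i$, and suppose $n>\dim\operatorname{span}\{u_S:S\subseteq[n]\}$. If every $u_S$ with $S\neq\varnothing$ is an eigenvector of a matrix $F$, then so is $u_\varnothing=\mathbf 1$.*

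*Proof sketch.* In a minimal counterexample, the span is $\mathbb R^k$ and $n=k+1$. Descartes' rule of signs handles the case in which all but at most one of the $u_i$ are proportional to powers of one vector. Otherwise we split $[n]$ into a spanning set $I$ and a remainder $J$, and count the connected components $\kappa$ of the matroid of $\{u_S:S\subseteq I\}$. Following the growth of the span gives $2k-\kappa\ge2|I|$. Counting joint eigenspaces of conjugates of $F$ gives $\kappa\ge2|J|-1$. Together these imply $k\ge n$. Appendix C.3 has the full proof. ∎

**Remark 1 (Positivity matters).** The rank argument alone gives order $2k-1$ for $\mathcal M(k,\mathcal H_1)$. For complex vectors that value is attained, so no argument valid over $\mathbb C$ can reach $k+1$ when $k\ge3$. We verify both statements in Appendix D.

**Example 2 (Running example, continued).** For a binary concept and any number of additive perturbations, triples determine all combinations. Thus Example 1 is extremal.

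## 5 Applications: Designs and extensions

**Experimental design.** Under Blackwell reducibility, $m+1$ attributes suffice for additive models. Theorems 1 and 2 give the corresponding counts for an unknown kernel.

**Corollary 2.** *For the class $\mathcal M(k,\mathcal H_1)$ with $m\ge k+1$:*

1. *A downward-closed design extrapolates if and only if it contains every set of size at most $k+1$.*
2. *Two models that disagree somewhere disagree on at least a $2^{-(k+1)}$ fraction of the attributes, and this fraction is attained.*
3. *The smallest extrapolating design has at least $2^{k+1}$ and at most $O(2^kkm^2)$ attributes.*

**Diverse perturbations.** The perturbations in Theorem 1 all act in the same direction. A diversity condition, stated in terms of observed laws, removes the obstruction and also restores identifiability.

**Proposition 1.** *Let $\mathsf M,\mathsf M'\in\mathcal M(k,\mathcal H_1)$. Let $I_1,I_2,I_3\subseteq[m]$ be disjoint sets of size $k-1$ such that, for each $t$, the laws $P^{\mathsf M}_\varnothing$ and $P^{\mathsf M}_{\{i\}}$, $i\in I_t$, are linearly independent. Suppose the models agree on all singletons and on the $k^3$ sets formed by taking at most one element from each $I_t$. Then they have the same kernel and concept laws, up to relabeling the concepts.*

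**Higher-order interactions.** For interactions of any fixed order, the required order remains independent of $m$, even without injectivity.

**Proposition 2.** *Define $f(r,0)=0$ and $f(r,d)=r\,(f(r!,d-1)+1)$. If all members of $\mathcal H$ have size at most $d$, then two $\mathcal H$-models on $[k]$ that agree for all $|S|\le f(k^2,d)$ agree everywhere.*

These three results are proved in Appendix C.4.

## 6 Discussion

The sufficiency of single perturbations depends on the shared noise channel as well as on additivity. Once the channel is unknown, the required order is governed by the number of concept values. Exact prediction of held-out pairs and triples then need not certify prediction of larger combinations, even for a correctly specified model.

Our results are worst-case statements about population distributions, and the potentials in Theorem 1 grow as $\varepsilon\to0$. The threshold is exact only for additive potentials. For interactions of order $d\ge2$ and large $m$, we place it between $d(k+1)$ and the much larger $f(k^2,d)$. We do not know whether the lower bound is the true value.

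## Appendix A: Related works

### A.1 Extrapolation

Von Kügelgen et al. (2025) model perturbations as additive latent shifts followed by a stochastic decoder. Their extrapolation theorem treats deterministic decoders, with a reduction for additive noise. Yi et al. (2026) extend this type of guarantee to Blackwell reducible classes and interaction bases. Squires and Ravikumar (2026) show, without attributes, that injective kernels do not make feature equivalence imply Blackwell equivalence. We quantify the effect of this gap on predictions.

### A.2 Mixtures with covariate-dependent weights

Henry et al. (2014) describe the identified set of a finite mixture whose weights, but not components, depend on a covariate. For two components, one of them known, Deb et al. (2022) prove identifiability under a nonconstant logistic weight when the covariate support contains an open set. They also give a failure with discrete covariates, which is a precursor of Example 1. Our setting has $k$ unknown components and only binary covariates.

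### A.3 Products of vectors

Chen and Moitra (2019) show that moments of order $2k$ determine the distribution of a mixture of $k$ binary product distributions. Gordon and Schulman (2022) show that if the products of some vectors span $\mathbb R^k$, then the products of at most $k-1$ of them do. Lemma 1 is the dimension-growth argument behind these results, and we claim no novelty for it. The graph in Lemma 5 adapts the Rauzy graphs used to count patterns in symbolic dynamics, in the tradition of Morse and Hedlund (1938). The hypothesis of Proposition 1 follows the three-view conditions of Allman et al. (2009), with the added difficulty of unknown normalizers.

## Appendix B: Preliminaries

Fix positive vectors $u_1,\dots,u_n\in\mathbb R^k$. We abbreviate $I\cup\{j\}$ to $I+j$.

**Spans.** Put $U_I=\operatorname{span}\{u_S:S\subseteq I\}$ and $r(I)=\dim U_I$. For $j\notin I$ we have $U_{I+j}=U_I+u_jU_I$. Hence $r(I+j)=r(I)$ if and only if $u_jU_I=U_I$, in which case we say that $j$ *stalls* at $I$. Then $u_j$ also preserves $U_{I'}$ for every $I'\supseteq I$, since $U_{I'}$ is a sum of spaces $u_TU_I$.

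**Lemma 1.** *If $\mathbf 1\notin\operatorname{span}\{u_S:\varnothing\ne S\subseteq I\}$, then $r(I)\ge|I|+1$.*

*Proof.* Add the indices one at a time. A stall of $j$ at $I'$ would give $\mathbf 1\in u_jU_{I'}$, contrary to the hypothesis. ∎

**Blocks.** The span of a finite family of nonzero vectors has a unique finest direct-sum decomposition in which each vector lies in one summand. We call the summands *blocks*. They are the spans of the connected components of the matroid (Oxley, 2011, Chapter 4). Each block of a subfamily lies in a block of the family. If all the vectors are eigenvectors of a matrix, that matrix is scalar on each block.

Let $\kappa(I)$ count the blocks of $\{u_S:S\subseteq I\}$, and put
$$\psi(I)=r(I)-\kappa(I)=\sum_{\text{blocks }B}(\dim B-1).$$

**Alignment.** Nonconstant $u_i$ and $u_j$ are *aligned* if $u_j\parallel u_i^w$ for some real $w\ne0$. This is an equivalence relation. Since $p$ nonzero reals have at least $p+1$ distinct subset sums, the subset products of $p$ aligned vectors determine at least $p+1$ distinct lines.

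**Descartes' rule** (Pólya and Szegő, 1976, Part V). If $\alpha_1,\dots,\alpha_t>0$ are distinct and the real coefficients $\gamma_i$ are not all zero, then $s\mapsto\sum_i\gamma_i\alpha_i^s$ has at most $t-1$ real zeros. Consequently, if a positive $u\in\mathbb R^k$ has distinct entries, any $k$ distinct real powers of $u$ are linearly independent.

## Appendix C: Proofs

### C.1 Proof of Theorem 1

Let $e_t$ be the elementary symmetric polynomial of degree $t$, and let $x_{-c}$ be $x$ with coordinate $c$ removed. For positive $x\in\mathbb R^k$, let $B^x$ be the positive $k\times k$ matrix with columns
$$B^x_j(c)=x(c)^j\,e_{k-j}(x_{-c}),\qquad j=1,\dots,k,$$
and put $B_0^x=B^x_{k+1}=0$. The identity $e_t(x)=e_t(x_{-c})+x(c)e_{t-1}(x_{-c})$ gives
$$e_{k-s}(x)\,x^s=B^x_s+B^x_{s+1},\qquad s=0,\dots,k.\tag{1}$$
In particular, $B^x$ is invertible when $x$ has distinct entries.

Take $u=(1,2,\dots,k-1,\rho)$ and $\pi=(1,\dots,1,\rho^{-k-1/2})$. As $\rho\to\infty$, we have $p_k(k)\to0$ and $p_{k+1}(k)\to1$. Fix $\rho\ge k$ with $\mathrm{TV}(p_k,p_{k+1})>1-\varepsilon$.

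Now take $v(c)=R^c$ and let $R\to\infty$. Each $e_t(v_{-c})$ is asymptotic to the product of the $t$ largest entries of $v_{-c}$. So, for $1\le j<k$,
$$\frac{B^v_{j+1}(c)}{B^v_j(c)}\sim\begin{cases}R^{c-j},&j<c,\\ R^{c-j-1},&j\ge c.\end{cases}$$
The diagonal entry therefore dominates each row. With $\pi'(c)=1/B^v_c(c)$, the matrix $W=\operatorname{diag}(\pi')B^v$ tends to the identity. Define
$$G=\operatorname{diag}(\pi)B^uW^{-1}.$$
Then $G\to\operatorname{diag}(\pi)B^u$, so $G$ is positive and invertible for large $R$. By (1), $G(\pi'v^s)\parallel\pi u^s$ for $s=0,\dots,k$.

The vector $\pi'v^k$ is the last column of $W$, so it tends to the last coordinate vector. The same holds for $\pi'v^{k+1}/R^k$. Hence
$$G(\pi'v^{k+1})/R^k\to\pi B^u_k=\pi u^k .$$
After normalization, $G(\pi'v^{k+1})$ thus tends to $p_k$. For large $R$, its distance from $p_{k+1}$ exceeds $1-\varepsilon$.

Finally, write $G=\mathbf K'\operatorname{diag}(g)$, where $g$ is the vector of column sums, and replace $\pi'$ by $g\pi'$. ∎

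### C.2 Proof of Theorem 2 from Theorem 3

Suppose $S^*$ is the only disagreement in a subcube, whose free coordinates we label $1,\dots,n$. Put $u_i=\exp(\pm h_{\{i\}})$ and $v_i=\exp(\pm h'_{\{i\}})$, with the minus sign when $i\in S^*$. The $v_i$ are positive functions on the concept space of $\mathsf M'$, taken modulo null sets.

Define $Kx=\mathbf K(x\,p(\cdot\mid S^*))$, and define $K'$ likewise on $\operatorname{span}\{v_S\}$. Both maps are linear and injective, and
$$Ku_S\parallel K'v_S\ \text{ for }S\ne\varnothing,\qquad K\mathbf 1\nparallel K'\mathbf 1.\tag{2}$$

We claim that (2) implies $n\le r([n])+1$. Take a counterexample with $n$ minimal, and put $E=U_{[n]}$. Minimality gives $r([n-1])\ge n-2\ge\dim E$. Hence $U_{[n-1]}=E$ and $u_nE=E$. By Lemma 1, the $u_S$ with $\varnothing\ne S\subseteq[n-1]$ span $E$.

Let $E'$ be the span of the corresponding $v_S$. Then $KE=K'E'$, so $L=K'^{-1}K$ is an isomorphism from $E$ to $E'$. By (2) and injectivity, $v_S\in E'$ and $Lu_S\parallel v_S$ for every nonempty $S\subseteq[n]$. In particular $v_nE'\subseteq E'$, so
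$$F=u_n^{-1}L^{-1}v_nL$$
is an invertible operator on $E$. Extend it linearly to $\mathbb R^k$.

For $\varnothing\ne S\subseteq[n-1]$ we have $Fu_S\parallel u_n^{-1}L^{-1}v_{S+n}\parallel u_S$. Since $n-1>\dim E$, Theorem 3 gives $F\mathbf 1\parallel\mathbf 1$. Thus $v_nL\mathbf 1\parallel Lu_n\parallel v_n$, and so $L\mathbf 1\parallel\mathbf 1$. This contradicts (2).

Therefore $n\le k+1$. For the last assertion of the theorem, apply this to the subcube of subsets of an inclusion-minimal disagreement. ∎

### C.3 Proof of Theorem 3

Call $F$ a *witness* if every $u_S$ with $S\ne\varnothing$ is an eigenvector of $F$ but $\mathbf 1$ is not. The eigenvalue zero is allowed. We must show that a witness forces $r([n])\ge n$.

Throughout this subsection we assume that a witness exists. It remains a witness when indices are deleted. No $u_S$ with $S\ne\varnothing$ is proportional to $\mathbf 1$.

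**Lemma 2 (Adding one index).** *For $j\notin I$, call $\{u_S:S\subseteq I\}$ the lower face of $I+j$, and its multiple by $u_j$ the upper face. Then $\psi(I+j)\ge\psi(I)$. If equality holds, then:*

*(a) every block of either face is a block of $I+j$, and every block of $I+j$ of dimension at least two is a block of both faces;*

*(b) $\mathbb R\mathbf 1$ is a block of the lower face, and $j$ does not stall at $I$.*

*In particular, if $j$ stalls at $I$, then $\kappa(I+j)\le\kappa(I)-1$.*

*Proof.* Fix a face and a block $B$ of $I+j$. The blocks $B_i$ of that face inside $B$ are independent, so $\sum_i(\dim B_i-1)\le\dim B-1$. Equality requires either a single $B_i$ equal to $B$, or no $B_i$ and $\dim B=1$. Summing over $B$ proves the inequality and (a).

The witness is scalar on each block of the upper face, so none of these contains $\mathbf 1$. By (a), the block of $I+j$ containing $\mathbf 1$ is then a line, and it lies outside the span of the upper face. This proves (b). ∎

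**Lemma 3 (Growth).** *Suppose $r(I+j)>r(I)$ and $I+j$ contains a non-aligned pair. If $2r(I)-\kappa(I)\ge2|I|$, then $2r(I+j)-\kappa(I+j)\ge2|I|+2$.*

*Proof.* Since $2r-\kappa=r+\psi$, the claim follows from Lemma 2 unless $r$ increases by exactly one and $\psi$ is unchanged. Assume this, and write $u=u_j$.

By Lemma 2(a), multiplication by $u$ permutes the blocks of $I$ of dimension at least two, so some positive integer power of $u$ fixes each of them. By positivity, $u$ is a polynomial in that power, so $u$ fixes each of them too. Let $z$ be their number and $Z$ their sum.

Let $\Lambda$ be the set of one-dimensional blocks of $I$, and put $\ell=|\Lambda|$. The one-dimensional blocks of $I+j$ form the set $\Lambda\cup u\Lambda$, which has $\ell+1$ elements. No nonzero power of $u$ fixes a line spanned by a positive vector, so $\Lambda$ is a single progression with ratio $u$. It contains $\mathbb R\mathbf 1$ by Lemma 2(b). Hence the lines in $\Lambda\cup u\Lambda$ are spanned by $\ell+1$ powers of $u$, which are independent modulo $Z$.

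The indicators $\mathbf 1_Y$ of the level sets $Y$ of $u$ span the polynomials in $u$. Therefore $Z=\bigoplus_YZ_Y$ with $Z_Y=\mathbf 1_YZ$, and at least $\ell+1$ level sets satisfy $\mathbf 1_Y\notin Z$. Call these *good*, and let $t$ be the least value of $\dim Z_Y$ over good $Y$. Each of the $z$ blocks in $Z$ is $u$-invariant and contains a positive vector, so it contributes a nonzero summand to every $Z_Y$. Thus $z\le t$, and
$$2r(I+j)-\kappa(I+j)=2\dim Z-z+\ell+1\ge(2\ell+1)t+\ell+1.\tag{3}$$

Suppose $p$ indices of $I$ are aligned with $j$, and $q\ge1$ are not. No real power $u^w$ lies in $Z$, since $u^{-w}$ preserves $Z$ and $\mathbf 1\notin Z$. The products of the aligned vectors therefore lie on lines of $\Lambda$, which gives $p+1\le\ell$. It remains to show that (3) is at least $2q+2\ell$.

Choose a linear functional that vanishes on $\mathbf 1$ and $\log u$, but on none of the $q$ non-aligned vectors $\log u_i$. It has constant sign on a set $I'$ of at least $q/2$ of them. For nonempty $S\subseteq I'$, the vector $u_S$ is not proportional to a power of $u$, so it lies in $Z$. Lemma 1, applied to the restrictions to a good $Y$, gives $\dim Z_Y\ge|I'|$. Hence $t\ge\lceil q/2\rceil$.

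If $\ell\ge2$, then (3) is at least $4t+(2\ell-3)+\ell+1\ge2q+2\ell$. If $\ell=1$, every $u_S$ with $\varnothing\ne S\subseteq I$ lies in $Z$, so we may take $I'=I$. Then $t\ge q$, and (3) is at least $3q+2$. ∎

**Lemma 4.** *If $n\ge k$, a witness commutes with no nonconstant diagonal matrix.*

*Proof.* Otherwise the witness $F$ is block diagonal for a partition of $[k]$ into nonempty sets $Y$ and $Y^c$. Since $F\mathbf 1$ is nonconstant, there are $c\in Y$ and $c'\in Y^c$ with $(F\mathbf 1)(c)\ne(F\mathbf 1)(c')$.

Let $\tilde u_i$ equal $u_i/u_i(c)$ on $Y$ and $u_i/u_i(c')$ on $Y^c$. For $S\ne\varnothing$, the vector $\tilde u_S$ is an eigenvector of $F$ with $\tilde u_S(c)=\tilde u_S(c')=1$. So the functional $x\mapsto(Fx)(c)-(Fx)(c')$ vanishes on these vectors but not on $\mathbf 1$. Lemma 1 gives $k\ge n+1$, a contradiction. ∎

**Lemma 5 (Joint eigenspaces).** *Let $n\ge k$ and let $F$ be an idempotent witness. Suppose $J\subseteq[n]$ contains a non-aligned pair, and the $u_S$ with $\varnothing\ne S\subseteq[n]\setminus J$ span $\mathbb R^k$. Then the matrices $F_T=u_T^{-1}Fu_T$, $T\subseteq J$, commute and have at least $2|J|+1$ joint eigenspaces.*

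*Proof.* If $S\cap T=\varnothing$ and $S\cup T\ne\varnothing$, then $u_S$ is an eigenvector of $F_T$. The spanning hypothesis therefore gives a common eigenbasis.

For $J'\subseteq J$, let $N(J')$ count the joint eigenspaces of $\{F_T:T\subseteq J'\}$, so that $N(\varnothing)=2$. Add the indices of $J$ one at a time, starting with a non-aligned pair. Consider a step from $J'$ to $J'+j$, and put $d=|J'|$ and $u=u_j$. We show that $N$ always increases, and that if $d\ge1$ and the increase is exactly one, then $N(J'+j)\ge2d+3$. By induction, $N(J')\ge2|J'|+1$ along the chain, which proves the lemma.

*Step 1: A graph of eigenvalue patterns.* Index the joint eigenspaces $V_x$ for $J'$ by their eigenvalue patterns $x=(x(T))_{T\subseteq J'}$. Draw an edge $x\to y$ when
$$V_{xy}:=V_x\cap u^{-1}V_y\ne0.$$
The spaces $V_{xy}$ are the joint eigenspaces for $J'+j$. On $V_{xy}$, the matrices $F_T$ and $F_{T+j}$ act as $x(T)$ and $y(T)$. Since $V_x=\bigoplus_yV_{xy}$ and $u^{-1}V_y=\bigoplus_xV_{xy}$, the numbers $\dim V_{xy}$ form a positive circulation. Hence every vertex has an incoming edge, and every component is strongly connected.

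Every component also contains a loop. Indeed, $uV_{xy}\subseteq V_y$, so the sum of the $V_x$ over a component is $u$-invariant. Without a loop, $u$ would have trace zero on this sum, although its eigenvalues are positive.

The vector $\mathbf 1$ is an eigenvector of every $F_T$ with $T\ne\varnothing$, but not of $F$. It therefore has nonzero components in exactly two edge spaces. These edges have a common head $g$, and their tails differ only at $T=\varnothing$. So there are more edges than vertices, that is, $N(J'+j)>N(J')$.

*Step 2: The case of one extra edge.* Assume now that $d\ge1$ and $N(J'+j)=N(J')+1$. Then $g$ has in-degree two, and every other vertex has in-degree one. By Step 1, each component not containing $g$ is a single loop. The component of $g$ consists of a loop at $g$ and one cycle
$$g=x_{e+1}\to x_e\to\dots\to x_1\to x_0=g,\qquad e\ge1.$$
Thus $N(J'+j)\ge e+2$, and we are done if $e\ge2d+1$. We assume $e\le2d$ and derive a contradiction.

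For $0\le s\le e$, let $\Pi_s$ be the joint spectral projector of the edge $x_{s+1}\to x_s$, and put $\Pi=\Pi_0$. For $1\le s\le e$, the vertex $x_s$ has one outgoing and one incoming edge, so $\Pi_s=u^{-1}\Pi_{s-1}u$. Extend the notation by $\Pi_s=u^{-s}\Pi u^s$ for all integers $s$. Then
$$\Pi_s\Pi_{s'}=0\quad\text{whenever }0<|s-s'|\le e.\tag{4}$$
The two components of $\mathbf 1$ lie in the loop at $g$ and in the edge $x_1\to g$. Hence $\mathbf 1$ is not an eigenvector of $\Pi$, and $\Pi_s\mathbf 1=0$ for $1\le s\le e$.

*Step 3: Polynomial identities.* For $T\subseteq J'$, the difference $D_T=F_T-F_{T+j}$ vanishes on all loops, so
$$D_T=\sum_{s=0}^eq_{T,s}\Pi_s,\qquad q_{T,s}=x_{s+1}(T)-x_s(T).$$
Put $q_T(\alpha)=\sum_sq_{T,s}\alpha^s$. These polynomials are nonzero, because $D_T=u_T^{-1}D_\varnothing u_T$ and $q_\varnothing(0)\ne0$ by Step 1. Step 1 also gives $q_T(0)=0$ for $T\ne\varnothing$. By telescoping, $q_\varnothing(1)=0$, so $\delta:=\deg q_\varnothing\ge1$.

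Suppose $\Pi_{cc'}\ne0$, and put $\alpha=u(c')/u(c)$. Comparing the $(c,c')$ entries in $D_T=u_T^{-1}D_\varnothing u_T$ gives
$$q_T(\alpha)=\frac{u_T(c')}{u_T(c)}\,q_\varnothing(\alpha).\tag{5}$$
By (4), the exponential sum
$$\operatorname{tr}(\Pi\Pi_s)=\sum_{c,c'}\Pi_{cc'}\Pi_{c'c}\Big(\frac{u(c')}{u(c)}\Big)^s$$
vanishes at $s=\pm1,\dots,\pm e$, and it is nonzero at $s=0$. By Descartes' rule, the pairs with $\Pi_{cc'}\Pi_{c'c}\ne0$ give at least $2e+1$ distinct ratios $\alpha$. At each of them, (5) yields, for $i\in J'\setminus T$,
$$q_{T+i}(\alpha)\,q_\varnothing(\alpha)=q_T(\alpha)\,q_{\{i\}}(\alpha),\qquad q_T(\alpha)\,q_T(1/\alpha)=q_\varnothing(\alpha)\,q_\varnothing(1/\alpha).$$
After multiplying the second by $\alpha^e$, both are polynomial equations of degree at most $2e$. So they hold identically.

Let $w_i\ge1$ be the lowest exponent in $q_{\{i\}}$. By the first identity, the lowest exponent in $q_T$ is $w(T)=\sum_{i\in T}w_i$. By the second, the highest is $w(T)+\delta$. Therefore
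$$d+\delta\le w(J')+\delta\le e.\tag{6}$$
Since $e\le2d$, it follows that $2\delta\le e$.

*Step 4: Alignment.* The expansions of $D_T$ and $u^{-\delta}D_Tu^{\delta}$ in the projectors $\Pi_s$ share only the index $w(T)+\delta$, and all their indices differ by at most $2\delta\le e$. By (4), their product is a nonzero multiple of $\Pi_{w(T)+\delta}$. The products for $T=\varnothing$ and $T=\{i\}$ are conjugate by $u_i$, and proportional nonzero idempotents are equal. Hence
$$u_i^{-1}\Pi u_i=\Pi_{w_i}\qquad(i\in J').\tag{7}$$
This also holds for $i=j$ with $w_j=1$.

We claim that $\Pi$ is itself a witness. Let $T\subseteq J'+j$, and let $S$ be disjoint from $J'+j$. By (7), $\Pi u_{S\cup T}=u_T\Pi_{w(T)}u_S$, and by (6), $w(T)\le w(J')+1\le e$. If $S\ne\varnothing$, then $u_S$ lies in one edge space, so it is an eigenvector of $\Pi_{w(T)}$. If $S=\varnothing$ and $T\ne\varnothing$, then $\Pi_{w(T)}\mathbf 1=0$. Since $\mathbf 1$ is not an eigenvector of $\Pi$, the claim follows.

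By (7), each $u_iu^{-w_i}$ commutes with $\Pi$, so it is constant by Lemma 4. All of $J'+j$ is then aligned, although it contains the initial non-aligned pair. This is the required contradiction. ∎

**Proof of Theorem 3.** Take a counterexample with $n$ minimal. Then $r([n])\le n-1$, and $r(I)\ge|I|$ for every proper subset $I$.

*Step 1: Reduction to $n=k+1$.* Every set of $n-1$ indices has rank $n-1=r([n])$, so every $u_j$ preserves $E=U_{[n]}$. Thus $E$ is the algebra generated by $\mathbf 1$ and the $u_j$. It equals $u_nU_{[n-1]}$, so it is spanned by eigenvectors of $F$. After merging coordinates on which all $u_j$ agree, we may assume that $E=\mathbb R^k$, $n=k+1$, and $F$ is diagonalizable. Replacing $F$ by a spectral projector that neither fixes nor annihilates $\mathbf 1$, we may assume that it is idempotent.

*Step 2: No $k$ of the vectors are aligned.* Suppose $u_1,\dots,u_k$ are aligned. Their products span $\mathbb R^k$, so $u_1$ has distinct entries. The eigenvectors $u_nu_S$, $S\subseteq[k]$, determine at least $k+1$ distinct lines, any $k$ of which are independent by Descartes' rule. They form a single block, so $F$ is scalar, a contradiction.

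In $\mathbb R^2$ all nonconstant positive vectors are aligned. Hence $k\ge3$, $n\ge4$, and every alignment class has at most $n-2$ members. We can therefore relabel so that both $\{1,2\}$ and $\{n-1,n\}$ are non-aligned pairs.

*Step 3: The set $M=[n-2]$ has $U_M=\mathbb R^k$.* Otherwise $r(M)=k-1$, so $U_M=\lambda^\perp$ for a nonzero vector $\lambda$. Let $Y$ be its support, and let $A$ consist of those $i\in M$ for which $u_i$ is constant on $Y$.

The restriction of $U_M$ to $Y$ is a hyperplane in $\mathbb R^Y$ whose normal has full support. No nonconstant diagonal matrix preserves it. So no index of $M\setminus A$ ever stalls for the restricted vectors, which gives $|Y|-1\ge1+|M\setminus A|$. Equivalently, $|A|\ge k-|Y|+1$.

The space $Q$ of vectors constant on $Y$ has dimension $k-|Y|+1$ and contains $U_A$. Since $r(A)\ge|A|$, we get $U_A=Q$ and $r(A)=|A|$. By Lemma 1, $Q$ is spanned by the eigenvectors $u_S$ with $\varnothing\ne S\subseteq A$.

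Since $|Y|\ge2$ and $E=\mathbb R^k$, some $u_j$ is nonconstant on $Y$, and $j\notin A$. Both $Q$ and $u_jQ$ are spanned by eigenvectors. So $F$ preserves their intersection, which is $Q_0=\{x:x|_Y=0\}$. Now $F$ acts as a scalar on the line $Q/Q_0$, where every $u_S$ with $S\subseteq A$ has nonzero image. The eigenvectors spanning $Q$ therefore share one eigenvalue. This makes $\mathbf 1$ an eigenvector, a contradiction.

*Step 4: The spanning part.* The index $2$ does not stall at $\{1\}$. Otherwise $u_2$ and $u_1u_2$ would lie in $\operatorname{span}\{\mathbf 1,u_1\}$. This would force $u_1$ to take two values and $u_2$ to be aligned with it.

Starting from $\{1,2\}$, add indices of $M$ that increase the rank until none remain. The resulting set $I$ has $U_I=U_M=\mathbb R^k$. Since $2r(\{1\})-\kappa(\{1\})=2$, Lemma 3 gives
$$2k-\kappa(I)\ge2|I|.\tag{8}$$

*Step 5: The remainder.* Let $J=[n]\setminus I$, which contains $n-1$ and $n$. We claim that
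$$\kappa(I)\ge2|J|-1.\tag{9}$$
If $|J|=2$, two applications of Lemma 2 give $\kappa(I)\ge\kappa([n])+2\ge3$.

Otherwise, choose $j\in J\setminus\{n-1,n\}$ and put $J^*=J\setminus\{j\}$. Since $u_jU_I=\mathbb R^k$, Lemma 5 applies to $J^*$ and gives at least $2|J|-1$ joint eigenspaces. Each $u_S$ with $\varnothing\ne S\subseteq I+j$ lies in one of them, and $\mathbf 1$ lies in the sum of two. Merging those two shows that $\kappa(I+j)\ge2|J|-2$. Since $j$ stalls at $I$, Lemma 2 gives (9).

Adding (8) and (9) yields $2k\ge2n-1=2k+1$, a contradiction. ∎

### C.4 Proofs for Section 5

**Proof of Corollary 2.** Part 1 follows from Theorem 2 and from Corollary 1 with $\sigma=I$.

For part 2, let $D\ne\varnothing$ be the set of disagreements. While at least two of its points remain, choose a coordinate on which they differ and fix it to its less frequent value. After at most $\log_2|D|$ steps, exactly one point remains. Theorem 2 gives $m-\log_2|D|\le k+1$. Corollary 1 with $|I|=k+1$ attains equality.

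For part 3, Corollary 1 shows that an extrapolating design contains all $2^{k+1}$ patterns on any $k+1$ coordinates. For the upper bound, we use the theorem of Rónyai et al. (2001): $b$ polynomials of degree at most $\Delta$ in $t$ variables have at most $\binom{b\Delta+t}{t}$ zero patterns.

Given two models, express their $2k$ emission laws in a basis of their span and absorb the baseline weights. This gives $2k\times k$ matrices $K,K'$, padded with zero rows if necessary. With $u_i=e^{h_{\{i\}}}$ and $v_i=e^{h'_{\{i\}}}$, the models agree at $S$ exactly when the sum of the squared $2\times2$ minors of $(Ku_S,K'v_S)$ vanishes. These are $2^m$ polynomials of degree at most $4m+4$ in $4k^2+2km$ variables. So there are at most $\exp(O(km^2))$ possible disagreement sets. By part 2 and a union bound, $O(2^kkm^2)$ independent uniform attributes meet every nonempty one with positive probability. ∎

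**Proof of Proposition 1.** Absorb the baseline weights into linear maps $K,K'$ as above. They have the same $k$-dimensional range, and $L=K'^{-1}K$ satisfies $Lu_S\parallel v_S$ at all observed $S$.

Let $(x_i)$ and $(y_l)$ be the bases formed by $\mathbf 1$ together with the vectors $u$ indexed by $I_1$ and $I_2$, respectively. For $j\in I_3$, the matrix $F=u_j^{-1}L^{-1}v_jL$ satisfies $F(x_iy_l)=\chi_{il}x_iy_l$ for some scalars $\chi_{il}$. For each $i$, the vectors $(x_iy_l)_l$ form a basis, so $\sum_l\chi_{il}=\operatorname{tr}F$. Evaluating on the basis $(x_i)$ now gives
$$\sum_ly_l^{-1}Fy_l=(\operatorname{tr}F)\,\mathrm{Id}.$$
The $(c,c')$ entry on the left is $F_{cc'}\sum_ly_l(c')/y_l(c)$, and the sum is positive. So $F$ is diagonal. It has $\mathbf 1$ as an eigenvector, so it is scalar.

Hence $Lu_jL^{-1}$ is diagonal for every $j\in I_3$. These $u_j$, together with the identity, span the diagonal matrices, so $L$ is a scaled permutation matrix. The emission laws therefore agree up to relabeling. By injectivity, so do the concept laws at $\varnothing$ and at all singletons, and these determine the rest. ∎

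**Proof of Proposition 2.** We prove the following by induction on $d$. Let $G(S)=\sum_{c=1}^r\lambda_ce^{q_c(S)}$ on $2^{[n]}$, where each $q_c$ is a real polynomial of degree at most $d$ in the indicator vector of $S$. If $G$ vanishes exactly on the nonempty sets, then $n\le f(r,d)$.

For $d=0$, $G$ is constant, so $n=0$. For $d\ge1$, put $w(S)=(e^{q_c(S)})_c\in\mathbb R^r$. Suppose $w(T_1),\dots,w(T_t)$ are independent, with all $T_i\subseteq I$, and choose $t$ coordinates giving a nonzero minor. Let $B$ be disjoint from $I$ with $|B|=f(r!,d-1)+1$. On the chosen coordinates, the function
$$S\mapsto\det\big[e^{q_c(T_i\cup S)-q_c(S)}\big]_{i,c},\qquad S\subseteq B,$$
is a signed sum of at most $r!$ exponentials of polynomials of degree at most $d-1$. It is nonzero at $\varnothing$, so by induction it is nonzero at some nonempty $S$.

The vectors $w(T_i\cup S)$ are then independent and orthogonal to $\lambda$, while $w(\varnothing)$ is not orthogonal to $\lambda$. So the subsets of $I\cup B$ supply $t+1$ independent vectors. Starting from $I=\varnothing$ and $t=1$, this step cannot be repeated $r$ times. Hence $n\le f(r,d)$.

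Now take an inclusion-minimal disagreement $S^*$ and an event whose probabilities differ there. For $S\subseteq S^*$, let $G(S)$ be the difference of its probabilities at $S^*\setminus S$, multiplied by both normalizers. This is a sum of $k^2$ terms of the above form, so $|S^*|\le f(k^2,d)$. ∎

## Appendix D: Deferred details for Remark 1

**The rank bound.** Suppose (2) holds for two models on $[k]$. If $K\mathbf 1$ is outside the range of $K'$, then Lemma 1 gives $n\le k-1$. Otherwise put $L=K'^{-1}K$ on $U_{[n]}$. For some $c,c'$, the expression
$$(Lu_S)(c)\,v_S(c')-(Lu_S)(c')\,v_S(c)$$
vanishes exactly when $S\ne\varnothing$. It is a linear functional of the subset products of the vectors $(v_i(c')u_i,\ v_i(c)u_i)\in\mathbb R^{2k}$. Lemma 1 gives $n\le2k-1$. The same argument applies to complex vectors with nonzero entries.

**Sharpness over $\mathbb C$.** Let $D$ be multiplication by $t$ on $\mathbb C[t]/(t^k-t-1)$. It has distinct nonzero eigenvalues, and $1$ is a cyclic vector. Let $N$ fix $1,t,\dots,t^{k-2}$ and multiply $t^{k-1}$ by $\theta\ne1$.

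Since $t^{k+i}=t^{i+1}+t^i$, the vectors $t^s$ with $0\le s\le2k-3$ are eigenvectors of $N$, while $t^{2k-2}=t^{k-1}+t^{k-2}$ is not. Take $\theta$ close to one. Then $(DN)^s1\parallel D^s1$ for $s\le2k-2$, but not for $s=2k-1$. Moreover, $DN$ also has distinct nonzero eigenvalues and cyclic vector $1$.

Diagonalizing both operators gives complex vectors $u,v$ with nonzero entries and an invertible $L$ such that $Lu^s\parallel v^s$ for $0\le s\le2k-2$, but not for $s=2k-1$. Setting $s=|S|$ produces a single disagreement on a cube of dimension $2k-1$.
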